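# The Optimal Long-Run Regret of Continuous, Memoryless, Follow-the-Winner Portfolio Updates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmbold, Schapire, Singer and Warmuth proposed investment algorithms that store nothing but the current portfolio. We study all deterministic algorithms of this kind whose update is continuous and *follows the winner*, meaning that the new portfolio would have earned at least as much as the old one on the day just observed. The update may change arbitrarily from day to day. Suppose there are $N$ stocks and price relatives lie in $[r,1]$, and put $K=\min\{N,1/r\}$. When the number of days $T$ exceeds a fixed polynomial in $N/(1-r)$, we show that the best worst-case regret in this class is

$$(1-r)\sqrt{TK\,(2+\log(N/K))}$$

up to absolute constants. For unrestricted markets this is of order $\sqrt{NT}$. The lower bound uses Brouwer's theorem to return the algorithm exactly to an earlier portfolio. We also show that no finite set of price relatives fixed in advance could prove it.

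## 1 Introduction

We determine how far the guarantees of Helmbold, Schapire, Singer and Warmuth [8] can be improved by changing their update rule. In their framework, adapted from Kivinen and Warmuth [12], tomorrow's portfolio is computed from today's portfolio and today's price relatives alone. It balances the return on those price relatives against a distance from the old portfolio. With relative entropy as the distance, they bound the regret by $\sqrt{2T\log N}/(2r)$ when price relatives lie in $[r,1]$, and by $O((N^2\log N)^{1/4}T^{3/4})$ in general. Cover's algorithm [4, 5], which remembers the past, has regret $O(N\log T)$. Could a better distance function or schedule of learning rates close the gap?

A two-stock example suggests the difficulty. Let the price relatives alternate between $(1,0)$ and $(0,1)$. An investor who always holds $\frac12+\epsilon$ in yesterday's winner loses about $2\epsilon$ a day against the even split. An investor who moves only $2\epsilon$ a day loses order $1/\epsilon$ in total if the first stock wins every day. One of the two losses is at least of order $\sqrt T$.

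This example proves nothing about general updates, because a portfolio consists of real numbers and can record the whole past in its low-order digits. In Section 5 we construct a continuous update that does so, and that matches Cover's guarantee on any prescribed finite set of price relatives.

Our main result, Theorem 2, is that the full market defeats every such device. It applies to all deterministic, continuous, memoryless updates that follow the winner, once $T$ exceeds a polynomial in $N/(1-r)$. It assumes no convexity, differentiability or Lipschitz condition, and no relation between the updates used on different days. Theorem 1 gives a matching update. In this class and for such $T$, two special cases are:

- For constant $r\in(0,1)$, the order $\sqrt{T\log N}$ proved in [8] is optimal.
- For $r=0$, the optimal order is $\sqrt{NT}$. This is below the $\sqrt{NT\log N}$ bound of Soft-Bayes [16].

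## 2 Preliminaries

Let $N\ge2$ and $0\le r<1$. Portfolios are points of the simplex $\Delta\subset\mathbb R^N$, whose vertices are $e_1,\dots,e_N$. Price relatives belong to

$$X_r=\{x\in[r,1]^N:\max_i x_i=1\}.$$

Rescaling $x$ does not affect regret, so a positive vector stands for its multiple with largest entry 1. We write $\mathbf 1$ for the all-ones vector and $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. Put

$$K=\min\{N,1/r\},\qquad V=K\,(2+\log(N/K)).$$

The *regret* of an algorithm that holds $w^t$ on day $t$ is the supremum, over $u\in\Delta$ and $x^1,\dots,x^T\in X_r$, of

$$\sum_{t=1}^T\log\frac{u\cdot x^t}{w^t\cdot x^t}.$$

### 2.1 Update rules

An *update rule* consists of a set $S\subseteq\Delta$, a starting portfolio $w^1\in S$, and continuous maps $f_1,\dots,f_T:S\times X_r\to S$ such that

$$f_t(w,x)\cdot x\ \ge\ w\cdot x. \tag{1}$$

It invests according to $w^{t+1}=f_t(w^t,x^t)$. Everything may depend on $N$, $r$ and $T$.

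The updates of [8] choose the portfolio $v$ that maximizes

$$\eta\log(v\cdot x)-d(v,w), \tag{2}$$

possibly after linearizing the logarithm at $w$. If $\eta>0$ and $d(v,w)\ge0=d(w,w)$, comparing the maximizer with $v=w$ gives (1). Hence any choice of $\eta$ and $d$, changing freely with $t$, gives an update rule whenever the maximizer is continuous in $(w,x)$. The class includes the EG, Exact EG and $\widetilde{\mathrm{EG}}(\alpha,\eta)$ updates of [8], the basic Soft-Bayes update [16], and log-barrier mirror descent [19].

Every update rule stands still on a *flat day* $x=\mathbf 1$. Indeed, apply (1) to $x=\mathbf 1+\gamma z$, divide by $\gamma$, and let $\gamma\downarrow0$. This gives $z\cdot(f_t(w,\mathbf 1)-w)\ge0$ for every $z$, so $f_t(w,\mathbf 1)=w$.

### 2.2 Related work

Logarithmic regret is possible with more storage. The Online Newton Step [7] achieves it for $r>0$ by keeping a matrix. A recent preprint of Jouanne, Santoni and Scullin [9] obtains $O(N^2\log T)$ for $r=0$ with $N^2+2N$ stored numbers. For strongly convex losses, even gradient descent with a decreasing learning rate has logarithmic regret [7], which is why we allow the update to depend on $t$.

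The closest upper bounds for update rules are those of Orseau, Lattimore and Legg [16], of orders $\sqrt{NT\log N}$ and $\sqrt{T\log N/r}$. Tsai, Cheng and Li [19] proved $\tilde O(N^{1/3}T^{2/3})$ for $\widetilde{\mathrm{EG}}$ and $\tilde O(\sqrt{NT})$ for the log barrier.

The lower bounds we know of restrict the form of the update or the number of its states. EG and gradient descent with a fixed learning rate have at least nearly linear regret when $r=0$ [16]. Neyman and Roughgarden [15, Theorem B.1] prove $\Omega(\sqrt T)$ for mirror descent with a constant step size in the related problem of logarithmic pooling. Kapralov and Panigrahy [11] use an oscillation like the one in our opening example against predictors that are functions of a running sum. Meron and Feder [14] treat predictors with finitely many states.

Several of our tools are borrowed. The distances in Section 3 come from the Tsallis entropies used for bandits [1, 2], with the exponent tuned as in [6, 10]. The upper bound combines the usual analysis of implicit updates [13] with the idea, from [16], of charging the rises of a weight to its falls. Bollobás, Leader and Walters [3, Theorem 7] used Brouwer's theorem to defeat continuous strategies in a pursuit game, and Lemma 3 is in that spirit. The concave function in Section 4.4 follows Savage's treatment of scoring rules [18]. Lemma 8 is a version of the standard redundancy argument [17].

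## 3 Exact updates with power distances

For $p\in[\frac12,1)$ let $\Psi(w)=-\frac1{p(1-p)}\sum_i w_i^p$, and for $p=1$ let $\Psi(w)=\sum_iw_i\log w_i$. In both cases $\partial_i^2\Psi(w)=w_i^{p-2}$. Define

$$d_p(v,w)=\Psi(v)-\Psi(w)-\nabla\Psi(w)\cdot(v-w).$$

The *power update* starts from the uniform portfolio and maximizes (2) exactly, with $d=d_p$. For $p=1$ it is the Exact EG update of [8].

The objective is strictly concave and $-\Psi$ has infinite inward slope at the boundary. So the maximizer $w'$ is unique and has positive entries. It is determined by

$$\int_{w_i}^{w_i'}y^{p-2}\,dy=\eta\,(g_i-\nu),\qquad g=\frac{x}{w'\cdot x}, \tag{3}$$

where $\nu$ is a Lagrange multiplier. The Hessian of the objective is negative definite, so $w'$ is continuous in $(w,x)$ by the implicit function theorem. The power update is therefore an update rule on the open simplex.

## 4 Analysis

### 4.1 The upper bound

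**Theorem 1** *For all $N\ge 2$, $r\in[0,1)$ and $T\ge1$, the power update with $p=1-1/(2+\log(N/K))$ and a suitable $\eta=\eta(N,r,T)$ has regret at most*

$$5(1-r)\sqrt{VT}+6K.$$

*With $p=1$ and a suitable $\eta$, its regret is at most $2(1-r)\sqrt{KT\log N}$.*

**Proof** Split one day's regret as $\log\frac{u\cdot x}{w'\cdot x}+\log\frac{w'\cdot x}{w\cdot x}$. By concavity and (3),

$$\eta\log\frac{u\cdot x}{w'\cdot x}\le\eta\,(u-w')\cdot g=d_p(u,w)-d_p(u,w')-d_p(w',w).$$

So the first terms sum to at most $d_p(u,w^1)/\eta$.

For the second terms, let $\varphi(y)=\log(r+(1-r)y)$ and write $x=r\mathbf 1+(1-r)\bar x$ with $\bar x\in[0,1]^N$. On the positive orthant, the $i$th partial derivative of $v\mapsto\log(r+(1-r)v\cdot\bar x)$ lies between $0$ and $\varphi'(v_i)$. Changing one coordinate at a time gives

$$\log\frac{w'\cdot x}{w\cdot x}\le\sum_i\big(\varphi(w_i')-\varphi(w_i)\big)_+ .$$

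The sum $\sum_i\varphi(w_i)$ is largest at the uniform portfolio. Hence, over all days and stocks, the total rise of the $\varphi(w_i)$ is at most their total fall.

We bound the fall on one day. We have $g_i\ge r$ for all $i$. Some weight does not rise, so $\nu\ge r$. The function $\varphi'(y)y^{2-p}$ is nondecreasing, so (3) gives

$$\sum_i\big(\varphi(w_i)-\varphi(w'_i)\big)_+\le\eta(\nu-r)\sum_i\frac{(1-r)w_i^{2-p}}{r+(1-r)w_i}\le\eta(\nu-r)(1-r)K^p .$$

For the last step, the denominator is at least $r^pw_i^{1-p}$, which gives the factor $r^{-p}$. It is also at least $w_i$, which gives the factor $\sum_iw_i^{1-p}\le N^p$.

It remains to sum the multipliers. Multiply (3) by $w_i'$ and add:

$$\eta(1-\nu)=\sum_i\int_{w_i}^{w_i'}w_i'\,y^{p-2}dy\ \ge\ \frac1p\sum_i\big((w_i')^p-w_i^p\big).$$

The right side telescopes, and $1\le\sum_i w_i^p\le N^{1-p}$. Thus $\eta\sum_t(\nu_t-r)\le\eta(1-r)T+(N^{1-p}-1)/p$. The regret against $u$ is therefore at most

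$$\frac{d_p(u,w^1)}\eta+\eta(1-r)^2K^pT+\frac{K^p(N^{1-p}-1)}p .$$

For the stated $p$ we have $d_p(u,w^1)\le2N^{1-p}(2+\log(N/K))$ and $K^pN^{1-p}\le eK$. Optimizing $\eta$ gives $2(1-r)\sqrt{2eVT}+2eK$. For $p=1$, use $d_1(u,w^1)\le\log N$. ■

### 4.2 The lower bound

**Theorem 2** *There are absolute constants $c_*,C>0$ such that, for all $N\ge2$, $r\in[0,1)$ and $T\ge(N/(1-r))^C$, every update rule has regret at least*

$$c_*(1-r)\sqrt{VT}.$$

The proof occupies the rest of Section 4. From a rule with regret at most $R$ we build a concave function on $\Delta$ with values in $[0,R]$. By driving the rule around closed loops, we show that this function bends too much to fit in that range.

We may assume $r\ge1/N$, so that $K=1/r$. Otherwise restrict the rule to $X_{1/N}$, which leaves $V$ unchanged and changes $1-r$ by a factor of at most 2. Put

$$k=\max\{1,\lfloor K/2\rfloor\},\qquad D=\lfloor\log_2(N/k)\rfloor,\qquad R=10^{-10}(1-r)\sqrt{kDT}.$$

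Then $K/4\le k\le K$ and $D\ge1$. Also $2+\log(N/K)\le D+3\le4D$, so $kD\ge V/16$. It therefore suffices to fix a rule with regret at most $R$ and reach a contradiction.

We use the parameters

$$\lambda=\frac{4000R}T,\qquad \Lambda=T^{-0.46},\qquad L=\Big\lfloor\frac k{160\lambda}\Big\rfloor,\qquad \delta^2=\frac{36000\,k}{(1-r)^2L}.$$

The symbols $O^*$ and $\Theta^*$ hide factors bounded by an absolute power of $N/(1-r)$. We write $o(1)$ for a quantity that is $O^*$ of a fixed negative power of $T$. By choosing $C$ large, we can make such a quantity smaller than any given absolute constant, and we do so without comment. In this notation,

$$R,\,L=\Theta^*(T^{1/2}),\qquad\lambda=\Theta^*(T^{-1/2}),\qquad\delta=\Theta^*(T^{-1/4}).$$

### 4.3 Steering an update rule

A *run* $\sigma$ from $(t,s)$ is a sequence of price relatives $x^t,\dots,x^{t'-1}$, with $t\le t'\le T+1$, given to the rule when $w^t=s\in S$. Its length is $|\sigma|=t'-t$. The *gain* of a portfolio $u$ on it is

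$$G_\sigma(u)=\sum_{j=t}^{t'-1}\log\frac{u\cdot x^j}{w^j\cdot x^j}.$$

We say that $\sigma$ *reaches* $c$ if $w^{t'}=c$ or $t'=T+1$.

The next lemma brings the rule exactly to a chosen portfolio, unless time runs out first. This erases whatever its digits recorded. The rule pays for the time that this takes.

**Lemma 3** *Let $0<\kappa\le(1-r)/2$, and let $c\in\Delta$ have all entries at least $\epsilon>0$. For every $(t,s)$ there are a run $\tau$ from $(t,s)$ reaching $c$ and a portfolio $a$, called the aim, such that $\|a-c\|\le\epsilon$ and*

$$G_\tau(a)\ge\frac{\kappa\epsilon}3\,(|\tau|-1)_+ .$$

*Every price relative in $\tau$ has the form $\mathbf 1+z$ with $\|z\|\le\kappa$.*

**Proof** If $t=T+1$, take the empty run and $a=c$. Otherwise choose

$$\epsilon/2=\epsilon_t<\epsilon_{t+1}<\dots<\epsilon_{T+1}=\epsilon.$$

Let $\alpha_j:\mathbb R\to[0,1]$ be continuous, equal to 0 up to $\epsilon_j$ and equal to 1 from $\epsilon_{j+1}$ on.

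Consider the compact convex set of tuples $(a,z^t,\dots,z^T)$ with $\sum_ia_i=1$, $\|a-c\|\le\epsilon$ and $\|z^j\|\le\kappa$. Each such $a$ is a portfolio. Each $\mathbf 1+z^j$ is an allowed price relative, since $(1-\kappa)/(1+\kappa)\ge r$. A tuple determines $w^t=s$, the later portfolios $w^{j+1}=f_j(w^j,\mathbf 1+z^j)$, and the distances $d_j=\|a-w^j\|$. Map the set continuously into itself by

$$z^j\mapsto\kappa\,\alpha_j(d_{j+1})\,\frac{a-w^{j+1}}{d_{j+1}},\qquad a\mapsto c+\Pi(a-w^{T+1}).$$

Here $\Pi$ is the projection onto the ball of radius $\epsilon$ about 0, and the first expression is 0 when $d_{j+1}=0$. By Brouwer's theorem the map has a fixed point, which we now consider.

Condition (1) says that $z^j\cdot(w^{j+1}-w^j)\ge0$. Hence

$$z^j\cdot(a-w^j)\ \ge\ z^j\cdot(a-w^{j+1})=\|z^j\|\,d_{j+1}. \tag{4}$$

If $z^j\ne0$, Cauchy–Schwarz gives $d_{j+1}\le d_j$. If $z^j=0$, the day is flat and $d_{j+1}=d_j$. So the distances never increase.

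Call day $j$ *full* if $\alpha_j(d_{j+1})=1$. If every day is full, let $\tau$ continue to time $T+1$. Otherwise end $\tau$ with the first day $j$ that is not full. Then $d_{j+1}<\epsilon_{j+1}$. Since the distances do not increase and the thresholds do, all later days are flat. Thus $w^{T+1}=w^{j+1}$ lies within $\epsilon$ of $a$. The fixed-point equation for $a$ becomes $a=c+a-w^{j+1}$, so $w^{j+1}=c$.

Finally, $\log y\ge1-1/y$ and (4) show that the gain of $a$ on day $j$ is at least

$$\frac{z^j\cdot(a-w^j)}{1+a\cdot z^j}\ge\frac23\|z^j\|\,d_{j+1}.$$

This is nonnegative, and it is at least $\kappa\epsilon/3$ on a full day. ■

For such a run, differentiating $\log(1+u\cdot z)$ shows that all portfolios $u,u'$ satisfy

$$|G_\tau(u)-G_\tau(u')|\le2\kappa\,\|u-u'\|\,|\tau|. \tag{5}$$

We also need an approximate converse to the concavity of $G_\sigma$.

**Lemma 4** *Let $u,q\in\Delta$, let $\beta,\rho\in[0,1]$, and let $a=u+\beta\rho(q-u)$. If $\max_i x_i\le(1+\gamma)\min_i x_i$ for every price relative $x$ in $\sigma$, then*

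$$G_\sigma(a)\le(1-\beta)G_\sigma(u)+\beta\sum_iq_i\,G_\sigma\big(u+\rho(e_i-u)\big)+\tfrac12\beta\rho^2\gamma^2|\sigma|.$$

**Proof** Let the random portfolio $U$ equal $u$ with probability $1-\beta$, and $u+\rho(e_i-u)$ with probability $\beta q_i$. Its mean is $a$. Scale $x$ so that $\min_ix_i=1$. Since $\log''\ge-1$ on $[1,\infty)$,

$$\log(a\cdot x)-E\log(U\cdot x)\le\tfrac12\mathrm{Var}(U\cdot x)\le\tfrac12E\big((U-u)\cdot x\big)^2\le\tfrac12\beta\rho^2\gamma^2 .$$

Sum over the days. ■

We may always take $\gamma=N$. For the runs of Lemma 3 we may take $\gamma=4\kappa$.

### 4.4 Future regret

For $s\in S$, let $W_t(s,u)$ be the supremum of $G_\sigma(u)$ over all runs from $(t,s)$. It is finite and nonnegative, and $W_{T+1}=0$. Since flat days can be inserted, $W_t(s,u)$ is nonincreasing in $t$ and $W_t(w^1,u)\le R$. If a run $\sigma$ from $(t,s)$ reaches $c\in S$ at time $t'$, then concatenating runs gives

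$$G_\sigma(u)\le W_t(s,u)-W_{t'}(c,u). \tag{6}$$

This is where the absence of memory is used.

Call the pair $(c,u)$ *$\mu$-quiet at $t$* if $W_t(c,u)-W_{t'}(c,u)\le\mu(t'-t)$ for all $t'\ge t$. In that case (6) gives

$$G_\sigma(u)\le W_t(s,u)-W_t(c,u)+\mu|\sigma|. \tag{7}$$

Call $c$ *central* if all its entries are at least $1/(4N)$. A central $c$ is *settled at $t$* if the $2N+1$ pairs

$$(c,c),\qquad(c,e_i),\qquad\big(c,\ c+T^{-0.2}(e_i-c)\big)$$

are all $\Lambda$-quiet at $t$.

**Lemma 5** *Every central $c$ belongs to $S$. If $t$ is a uniformly random integer in $[T/4,T/2]$, then $(c,c)$ is $\lambda$-quiet at $t$ with probability at least $0.99$, and $c$ is settled at $t$ with probability $1-O^*(T^{-0.04})$.*

**Proof** Apply Lemma 3 from $(1,w^1)$ with $\kappa=(1-r)/2$ and $\epsilon=1/(4N)$. Since $G_\tau(a)\le R$, we have $\kappa\epsilon|\tau|\le3R+1$. So $|\tau|=O^*(\sqrt T)$, and the run ends at $c$ before time $t_0=\lceil T/4\rceil$. In particular $c\in S$. By (5), (6) and $G_\tau(a)\ge0$,

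$$W_{t_0}(c,u)\le R+(6R+2)\,\|u-a\|/\epsilon .$$

This is at most $8R$ for $u=c$, and it is $O^*(R)$ for every $u$.

Starting from the left, greedily cover the times $t\ge t_0$ at which $(c,u)$ is not $\mu$-quiet by disjoint intervals $[t,t')$ that violate the defining inequality. Across each interval, $W(c,u)$ falls by more than $\mu$ times its length. So there are at most $W_{t_0}(c,u)/\mu$ such times. There are at least $T/5$ choices of $t$, and both claims follow. ■

For the next two lemmas, fix $t\le T/2$. Let

$$\omega(s)=\big(W_t(s,e_1),\dots,W_t(s,e_N)\big),$$

let $\Omega$ be the closure of $\{\omega(s):s\in S\}$, and define

$$\psi(q)=\inf_{y\in\Omega}q\cdot y\qquad(q\in\Delta).$$

The function $\psi$ is concave, and $0\le\psi\le R$ because $\omega(w^1)\in[0,R]^N$. The infimum is attained when $q$ has positive entries. Write $\|v\|_\circ$ for the norm of the projection of $v$ orthogonal to $\mathbf 1$.

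We first show that $\omega(c)$ nearly attains the infimum at $c$.

**Lemma 6** *If $c$ is settled at $t$, then for every $y\in\Omega$,*

$$c\cdot(\omega(c)-y)\le40\sqrt\Lambda\,\|\omega(c)-y\|_\circ+14\Lambda .$$

**Proof** It suffices to treat $y=\omega(s)$. Steer from $(t,s)$ to $c$ by Lemma 3, with $\kappa=\sqrt\Lambda$ and $\epsilon=40\sqrt\Lambda$. Apply Lemma 4 with $\beta=\rho=1$ and $q=a$, and then (7) for each $e_i$:

$$\tfrac{40}3\Lambda(|\tau|-1)\le G_\tau(a)\le a\cdot(\omega(s)-\omega(c))+\Lambda|\tau|+8\Lambda|\tau| .$$

Hence $a\cdot(\omega(c)-\omega(s))\le14\Lambda$. The vector $c-a$ is orthogonal to $\mathbf 1$ and has norm at most $40\sqrt\Lambda$, which gives the claim. ■

### 4.5 Neighboring portfolios

Say that $u$ *surprises* $c$ at $t$ if some run $\sigma$ of length $L$ from $(t+L,c)$ satisfies

$$G_\sigma(a)\ge k/20\quad\text{for all }a\in\Delta\text{ with }\|a-u\|\le T^{-0.45}.$$

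The pair $(c,u)$ is *strong at $t$* if, in addition, $(u,u)$ is $\lambda$-quiet at $t$. The next lemma turns a gain for the nearby portfolio $u$ into a change in $\omega$, which concerns only the individual stocks.

**Lemma 7** *Let $c$ and $u$ be settled at $t$, with $\|c-u\|\le2\delta$. Put $v=\omega(u)-\omega(c)$. Let $J=1$ if $(c,u)$ is strong at $t$, and $J=0$ otherwise. Then*

$$(c-u)\cdot v\ \ge\ Jk/40-80\,T^{-0.35}\|v\|_\circ-o(1).$$

**Proof** Let $\beta=T^{-0.24}$. Steer from $(t,u)$ to $c$ with

$$\kappa=\sqrt{\Lambda/\beta}=T^{-0.11},\qquad\epsilon=40\sqrt{\Lambda\beta}=40\,T^{-0.35}.$$

Call the run $\tau$ and its aim $a$. We claim that

$$G_\tau(u)\le4\Lambda|\tau|+2\Lambda-Jk/40. \tag{8}$$

To prove this, we extend $\tau$ to a loop. If $J=1$ and $|\tau|\le L$, append flat days until time $t+L$, then append the surprising run, and put $\mu=\lambda$. Otherwise append nothing and put $\mu=\Lambda$. In both cases finish by steering to $u$ with parameters $(1-r)/2$ and $T^{-0.45}$. Call this last piece $\tau'$, its aim $a'$, and the whole run $\pi$.

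The run $\pi$ starts from $(t,u)$ and reaches $u$. By (7),

$$G_\pi(u)\le\mu|\pi|,\qquad G_\pi\big(u+T^{-0.2}(e_i-u)\big)\le\Lambda|\pi| .$$

Apply Lemma 4 with both of its parameters equal to $T^{-0.2}$ and with $q=u+T^{0.4}(a'-u)$. This $q$ is a portfolio, because $u$ is central and $\|q-u\|\le T^{-0.05}$. We obtain

$$G_\pi(a')\le\big(\mu+T^{-0.66}+N^2T^{-0.6}\big)|\pi|\le2\mu|\pi| .$$

Lemma 3 gives $G_{\tau'}(a')\ge2\Lambda(|\tau'|-1)$. If days were appended between $\tau$ and $\tau'$, they contribute at least $k/20$ to $G_\pi(a')$ and at most $4\lambda L\le k/40$ to $2\mu|\pi|$. Since $\mu\le\Lambda$, it follows that

$$G_\tau(a')\le2\Lambda|\tau|+2\Lambda,$$

with a further $-k/40$ on the right if days were appended. By (5), replacing $a'$ by $u$ costs at most $2T^{-0.56}|\tau|\le\Lambda|\tau|$. This proves (8) unless $J=1$ and $|\tau|>L$. In that case $\Lambda|\tau|\ge k/40$, and (8) follows again.

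Now apply Lemma 4 to $\tau$, with $\beta$ as above, $\rho=1$ and $q=u+(a-u)/\beta$. This $q$ is a portfolio, because $\|q-u\|=O^*(T^{-0.01})$. By (7), $G_\tau(e_i)\le v_i+\Lambda|\tau|$. Therefore

$$\tfrac{40}3\Lambda(|\tau|-1)\le G_\tau(a)\le(1-\beta)G_\tau(u)+\beta\,q\cdot v+\beta\Lambda|\tau|+8\Lambda|\tau| .$$

After substituting (8), the coefficient of $\Lambda|\tau|$ on the right is at most 12. Hence $\beta\,q\cdot v\ge Jk/40-o(1)$.

Finally, $\beta q=(c-u)+(a-c)+\beta u$. We have $(a-c)\cdot v\le40T^{-0.35}\|v\|_\circ$. Lemma 6 applied at $u$ gives $\beta\,u\cdot v\le40T^{-0.47}\|v\|_\circ+o(1)$. The lemma follows. ■

Next we show that surprises are common. For a set $B$ of stocks, let $U(B)$ be the uniform portfolio on $B$. Given disjoint nonempty sets $B_g^+,B_g^-$ for $g\in I$, and signs $\theta\in\{\pm1\}^I$, put

$$\xi_\theta=\frac\delta k\sum_{g\in I}\theta_g\big(U(B_g^+)-U(B_g^-)\big). \tag{9}$$

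If $|I|\le k$, then $\|\xi_\theta\|\le2\delta$.

**Lemma 8** *Let $c$ be central, $t\le T/2$ and $k/2\le|I|\le k$. Then $c+\xi_\theta$ surprises $c$ at $t$ for at least a third of the sign vectors $\theta$.*

**Proof** The sets $B_g^\pm$, together with the set of remaining stocks if there are any, partition the stocks into at most $2k+1$ blocks. For a block $B$, let $x_B$ equal 1 on $B$ and $r$ elsewhere. Then $\sum_Bx_B=Z\mathbf 1$ with $Z\le1+2kr\le3$. So each portfolio $w$ defines a probability distribution $P_w(B)=w\cdot x_B/Z$ on the blocks.

Consider runs $\sigma$ of length $L$ from $(t+L,c)$ that use only the vectors $x_B$. Drawing the block on day $j$ from $P_{w^j}$ defines a distribution $Q$ on these runs. It does not depend on $\theta$, and

$$G_\sigma(a)=\log\frac{P_a^L(\sigma)}{Q(\sigma)},$$

where $P_a^L$ is the product distribution.

Let $u=c+\xi_\theta$, so that $P_u(B_g^+)-P_c(B_g^+)=\theta_g(1-r)\delta/(kZ)$. Let $n_B$ count the occurrences of $x_B$ in $\sigma$. Guess $\theta_g$ from the sign of $n_{B_g^+}/L-P_c(B_g^+)$, breaking ties in a fixed way. Under $P_u^L$, Chebyshev's inequality bounds the expected number of wrong guesses by

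$$\sum_{g\in I}P_u(B_g^+)\,\frac{9k^2}{L(1-r)^2\delta^2}\le\frac k{4000}\le\frac{|I|}{2000}.$$

Let $E_\theta$ be the set of runs with at most $|I|/100$ wrong guesses and with $|n_B-LP_u(B)|\le L^{2/3}$ for all $B$. By the inequalities of Markov and Chebyshev,

$$P_u^L(E_\theta)\ge0.95-L^{-1/3}\ge0.9 .$$

The binary entropy of $0.01$ is less than $\log2-0.637$. By the entropy bound on Hamming balls, each run lies in $E_\theta$ for at most a fraction $e^{-0.637|I|}$ of the sign vectors. So the average of $Q(E_\theta)$ is at most $e^{-0.637|I|}$, and at least a third of the $\theta$ satisfy $Q(E_\theta)\le1.5\,e^{-0.637|I|}$. For each of these, some $\sigma\in E_\theta$ has

$$G_\sigma(u)\ge0.637|I|+\log0.6\ge|I|/8\ge k/16 .$$

Now let $\|a-u\|\le T^{-0.45}$. All block probabilities are at least $1/(3N)$, so

$$G_\sigma(a)-G_\sigma(u)=-L\,\mathrm{KL}(P_u\|P_a)+\sum_B\big(n_B-LP_u(B)\big)\log\frac{P_a(B)}{P_u(B)}$$

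has absolute value $O^*(LT^{-0.9}+L^{2/3}T^{-0.45})=o(1)$. Hence $G_\sigma(a)\ge k/20$. ■

### 4.6 Proof of Theorem 2

We choose a short segment at random, so that it is likely both to contain many strong pairs and to lie where $\psi$ is nearly affine. Put

$$m=\lceil T^{0.03}\rceil,\qquad\ell=4m\delta=\Theta^*(T^{-0.22}),\qquad n=\lfloor(40\ell)^{-2}\rfloor .$$

**A martingale of portfolios.** Take $k$ disjoint groups of $2^D$ stocks each. Every group has a current set, initially the whole group. There are $D$ rounds. At the start of a round, split the current set of group $g$ into halves $B_g^\pm$ and set $Y_g=0$. The position of the martingale is

$$M=\frac1k\sum_{g=1}^k\Big[\big(\tfrac12+Y_g\big)U(B_g^+)+\big(\tfrac12-Y_g\big)U(B_g^-)\Big].$$

A round has $n$ steps. In each step, let $I=\{g:|Y_g|\le\frac14\}$, draw independent uniform signs $\theta_g$ for $g\in I$, and add $\theta_g\ell$ to $Y_g$. At the end of the round, the current set becomes $B_g^\pm$ with probability $\frac12\pm Y_g$. Both kinds of move preserve the conditional mean of $M$.

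During the steps, $EY_g^2\le n\ell^2\le1/1600$. So each group lies outside $I$ with probability at most $0.01$. Hence $|I|\ge k/2$ with probability at least $0.98$ at every step.

**The segment.** Independently of the martingale and of each other, choose

- a uniform integer $t\in[T/4,T/2]$, which determines $\omega$, $\Omega$ and $\psi$;
- one of the $nD$ steps, uniformly;
- numbers $\zeta_1,\dots,\zeta_{N-1}$, uniform in $[-b,b]$, where $b=1/(16N^2)$.

Let $M$ be the position just before the chosen step. Let $\xi$ be the vector (9) formed from that step's sets and signs. Define

$$c_0=\frac12M+\frac1{2N}\mathbf 1+\sum_{i<N}\zeta_i(e_i-e_N),\qquad c_j=c_0+j\xi\quad(1\le j\le m).$$

Even for $\zeta\in[-2b,2b]^{N-1}$, all entries of $c_0$ are at least $3/(8N)$. So every point used below is central.

**The function $\psi$ bends little.** Let

$$\Gamma(h)=2\psi(c_0)-\psi(c_0+h)-\psi(c_0-h)\ge0.$$

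Fix $t$ and $\zeta$, and let $M$ run through the martingale in the formula for $c_0$. A step moves this point by the symmetric increment $2m\xi$, so it lowers the expectation of $\psi$ by $\frac12E\,\Gamma(2m\xi)$. By concavity, the moves between rounds do not raise that expectation. The total decrease is at most $R$. For the randomly chosen step, therefore,

$$E\,\Gamma(2m\xi)\le\frac{2R}{nD}.$$

By Markov's inequality, with probability at least $0.95$,

$$\Gamma(2m\xi)\le\frac{40R}{nD}\le\frac{10^{17}m^2R^2}{(1-r)^2DT}=\frac{m^2k}{1000}. \tag{10}$$

Here we used $n\ge\frac12(160m\delta)^{-2}$ and $L\ge k/(320\lambda)$.

We also need a cruder bound in all directions. Let $F:[-2b,2b]\to[0,R]$ be concave and let $0<s\le b/2$. On $[-3b/2,3b/2]$ its slopes are at most $2R/b$ in absolute value. Writing $F_s(y)=F(y)-F(y-s)$, we get

$$\int_{-b}^b\big(2F(y)-F(y+s)-F(y-s)\big)\,dy=\int_{-b}^{-b+s}F_s-\int_b^{b+s}F_s\le\frac{4Rs^2}b .$$

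Apply this to $\psi$ as a function of each $\zeta_i$, with $s=\sqrt N\ell$. By Markov's inequality, with probability at least $0.95$,

$$H:=\sum_{i<N}\Gamma\big(\sqrt N\ell\,(e_i-e_N)\big)=O^*(R\ell^2)=O^*(T^{0.06}). \tag{11}$$

**Many pairs are strong.** Condition on $t$, on the chosen step, and on the history before that step. The signs $\theta$ are then uniform and independent of $c_0$. For each $\theta$, passing from $c_0$ to $c_j$ shifts $\zeta$ by $O^*(T^{-0.22})$. So the laws of $(c_j,\theta)$ and $(c_0,\theta)$ differ by $o(1)$ in total variation.

Removing the conditioning and applying Lemma 8, we find that $c_{j+1}$ surprises $c_j$ with probability at least $0.98/3-o(1)$. Since $t$ is independent of $c_{j+1}$, Lemma 5 shows that $(c_j,c_{j+1})$ is strong with probability at least $0.3$. Consequently, with probability at least $0.2$, at least $m/10$ of these $m$ pairs are strong.

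Lemma 5 also shows that $c_0,\dots,c_m$ are all settled with probability $1-O^*(T^{-0.01})$. We can therefore fix an outcome in which (10) and (11) hold, every $c_j$ is settled, and at least $m/10$ pairs are strong.

**The vectors $\omega(c_j)$ are nearly supergradients.** Let $y_0\in\Omega$ attain $\psi(c_0)$, and put $\phi(q)=q\cdot y_0-\psi(q)$. This function is convex and nonnegative. It satisfies $\phi(c_0)=0$ and

$$\phi(c_0+h)+\phi(c_0-h)=\Gamma(h).$$

The convex hull of the points $c_0\pm\sqrt N\ell(e_i-e_N)$ contains every portfolio within $\ell$ of $c_0$. So $\phi\le H$ at all such portfolios.

Let $c=c_j$, which is within $\ell/2$ of $c_0$, and let $y\in\Omega$. Move from $c$ a distance $\ell/2$ against the projection of $y-y_0$ orthogonal to $\mathbf 1$, staying at $c$ if that projection is zero. Call the resulting point $q$. Then

$$-H\le q\cdot(y-y_0)\le c\cdot y-\psi(c)-\frac\ell2\,\|y-y_0\|_\circ . \tag{12}$$

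If $y$ attains $\psi(c)$, this gives $\|y-y_0\|_\circ\le2H/\ell$. Using this $y$ in Lemma 6 gives

$$c\cdot\omega(c)-\psi(c)\le40\sqrt\Lambda\,\big(\|\omega(c)-y_0\|_\circ+2H/\ell\big)+14\Lambda .$$

Combine this with (12) for $y=\omega(c)$, and note that $40\sqrt\Lambda=40T^{-0.23}\le\ell/4$. We get $\frac\ell4\|\omega(c)-y_0\|_\circ\le\frac32H+14\Lambda$. Hence, for every $j$,

$$\|\omega(c_j)-y_0\|_\circ=O^*(T^{0.28}),\qquad c_j\cdot\omega(c_j)\le\psi(c_j)+O^*(T^{0.05}). \tag{13}$$

**The contradiction.** Let $h=m\xi$. Apply Lemma 7 to each pair $(c_j,c_{j+1})$. By (13), each error term is $o(1)$. Adding the $m$ inequalities and multiplying by $m$ gives

$$h\cdot\big(\omega(c_0)-\omega(c_m)\big)\ge m^2\Big(\frac k{400}-o(1)\Big). \tag{14}$$

On the other hand, the definition of $\psi$ and (13) give

$$\psi(c_0-h)\le\psi(c_0)-h\cdot\omega(c_0)+O^*(T^{0.05}),$$

$$\psi(c_0+2h)\le\psi(c_0+h)+h\cdot\omega(c_m)+O^*(T^{0.05}).$$

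So, up to $O^*(T^{0.05})$, the left side of (14) is at most

$$\phi(c_0-h)+\phi(c_0+2h)-\phi(c_0+h)\le\phi(c_0-2h)+\phi(c_0+2h)=\Gamma(2h).$$

Since $m^2\ge T^{0.06}$, inequality (10) bounds the left side of (14) by $m^2(k/1000+o(1))$. This contradicts (14) and proves Theorem 2. ■

## 5 An update that hides its memory

The market in Lemma 3 chooses its price relatives from a continuum, in a way that depends on the rule. The following example shows that a finite list fixed in advance would not suffice. We use the fact that Cover's algorithm with the uniform prior has regret at most $(N-1)\log(T+1)$ [5].

**Theorem 9** *For every $T$ and every finite set $\mathcal X\subset X_r$, there is an update rule, using the same map on every day, whose regret on sequences from $\mathcal X$ is at most $(N-1)\log(T+1)+1$.*

**Proof** For each sequence $\sigma$ of at most $T$ elements of $\mathcal X\setminus\{\mathbf 1\}$, let $w_\sigma$ be Cover's portfolio. It is the mean of a random portfolio $U$ with density proportional to $\prod_{x\in\sigma}U\cdot x$, so its entries are positive. For $x\ne\mathbf 1$,

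$$(w_{\sigma x}-w_\sigma)\cdot x=\frac{\mathrm{Var}(U\cdot x)}{E(U\cdot x)}>0 .$$

Perturb these finitely many portfolios within the open simplex so that they become distinct. A small enough perturbation preserves the strict inequalities and adds at most 1 to the regret.

For $|\sigma|<T$ and $x\in\mathcal X\setminus\{\mathbf 1\}$, choose pairwise disjoint neighborhoods of the points $(w_\sigma,x)$. Make each so small that all its points $(w,x')$ satisfy $(w_{\sigma x}-w)\cdot x'>0$. Let $\chi_{\sigma,x}$ be a continuous function with values in $[0,1]$, supported in that neighborhood and equal to 1 at $(w_\sigma,x)$. Set

$$f(w,x')=w+\sum_{\sigma,x}\chi_{\sigma,x}(w,x')\,(w_{\sigma x}-w).$$

This map is continuous, preserves the open simplex, and satisfies (1). Started at the portfolio of the empty sequence, it ignores flat days and holds $w_\sigma$ after the nonflat days $\sigma$. ■

In particular, no fixed stochastic market with finitely many possible price relatives can prove Theorem 2.

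## 6 Discussion and future research

For long horizons, Theorems 1 and 2 settle the order of regret obtainable from continuous maximizers of (2). Relative entropy is optimal up to a constant factor when $K\le\sqrt N$, for example, and a power distance is optimal for every $K$. Cover's algorithm is also continuous and also follows the winner. The gap between $\log T$ and $\sqrt T$ is thus the cost of storing only the portfolio.

The experiments in [8] found little difference between Exact EG and its linearization. Their worst cases differ sharply. For $r=0$, Theorem 1 gives Exact EG regret $2\sqrt{NT\log N}$ with no smoothing, while the linearized update has at least nearly linear regret at every fixed learning rate [16].

Several questions remain. Our constant $c_*$ is tiny and the exponent $C$ is large, so Theorem 2 says nothing about horizons of practical length. It does not cover randomized rules, algorithms with additional state, or updates that violate (1), such as those that restart or mix their state with the uniform portfolio. Condition (1) enters the proof only through flat days and Lemma 3, and we do not know whether continuity alone is enough.

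## References

[1] J. Abernethy, C. Lee and A. Tewari. Fighting bandits with a new kind of smoothness. *NIPS*, 2015.

[2] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

[3] B. Bollobás, I. Leader and M. Walters. Lion and man – can both win? arXiv:0909.2524.

[4] T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

[5] T. M. Cover and E. Ordentlich. Universal portfolios with side information. *IEEE Transactions on Information Theory*, 42(2), 1996.

[6] K. Eldowa, E. Esposito, T. Cesari and N. Cesa-Bianchi. On the minimax regret for online learning with feedback graphs. *NeurIPS*, 2023.

[7] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

[8] D. P. Helmbold, R. E. Schapire, Y. Singer and M. K. Warmuth. On-line portfolio selection using multiplicative updates. *Mathematical Finance*, 8(4):325–347, 1998.

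[9] V. Jouanne, M. L. Santoni and M. L. Scullin. Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058, 2026.

[10] S. Kale. Multiarmed bandits with limited expert advice. *COLT*, 2014.

[11] M. Kapralov and R. Panigrahy. Prediction strategies without loss. arXiv:1008.3672.

[12] J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132(1), 1997.

[13] B. Kulis and P. L. Bartlett. Implicit online learning. *ICML*, 2010.

[14] E. Meron and M. Feder. Finite-memory universal prediction of individual sequences. *IEEE Transactions on Information Theory*, 50(7), 2004.

[15] E. Neyman and T. Roughgarden. No-regret learning with unbounded losses: the case of logarithmic pooling. arXiv:2202.11219.

[16] L. Orseau, T. Lattimore and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017. arXiv:1901.02230.

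[17] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 30(4), 1984.

[18] L. J. Savage. Elicitation of personal probabilities and expectations. *Journal of the American Statistical Association*, 66, 1971.

[19] C.-E. Tsai, H.-C. Cheng and Y.-H. Li. Online self-concordant and relatively smooth minimization, with applications to online portfolio selection and learning quantum states. *ALT*, 2023. arXiv:2210.00997.
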